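# Learning Distributions by Norm Constrained Generators: Sharp Approximation and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well distributions can be approximated and learned by ReLU generators whose weight norm is at most $K$ and whose width and latent dimension are unrestricted. Up to logarithmic factors, the worst-case approximation error in the Wasserstein distance $\mathcal W_p$ on a cube of dimension $d\ge3$ is $K^{-\min\{1/p,\,2/(d-2)\}}$. For targets produced by such generators, we find the minimax rate under every Hölder integral probability metric, and we show that one generative adversarial network (GAN) with a weight penalty attains all these rates without knowing $K$. For fixed $K$, the rate in $\mathcal W_1$ is $n^{-d/(4d-4)}$. It is faster than $n^{-1/4}$ in every dimension, although no smoothness, invertibility or low-dimensional support is assumed. In high dimension, the minimax rate is $(dK^2/n)^{1/4}$. Finally, even constant accuracy per coordinate can require $d^{1-\delta}$ samples for generators with one hidden layer and $K=1$, whereas $O(\log d)$ samples suffice if the latent variables are observed. An additional bound on the Euclidean Lipschitz constant restores polylogarithmic dependence on $d$.

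## 1 Introduction

Deep generative models describe a distribution as the image of simple noise under a neural network. Generative adversarial networks [13] fit this network, the generator, by requiring that a class of discriminators be unable to separate its output from the data. Generators used in practice often have more parameters than there are samples, and they take many latent variables as input. Bounds that count parameters or latent dimensions say little about them.

In regression, this difficulty is handled by constraining the weights. ReLU networks of depth $L$ and weight norm $K$ have Rademacher complexity $O(K\sqrt{(L+\log d)/n})$ at every width [12]. It is natural to ask whether a norm constraint also makes distributions learnable, and at what rate.

Yang's thesis [25] gives an error analysis of GANs and obtains the rate $n^{-\alpha/d}\lor n^{-1/2}$ under Hölder metrics of order $\alpha$, up to a logarithm. There, the norm constraint is placed on the discriminator. The generator is made large enough to reproduce the empirical distribution, using weights that tend to infinity, so the guarantee is that of the empirical distribution. The last chapter of [25] asks for approximation by generators with bounded weights, and asks how the choice of norm affects approximation and generalization.

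In this paper, we place the norm constraint of [14, 25] on the generator and prove matching upper and lower bounds for both approximation and estimation. The results are statistical: we do not claim that the estimators can be computed efficiently.

### 1.1 Main contributions

We describe the results in three groups, omitting logarithmic factors.

**(1) Approximation by norm constrained generators.** Three hidden layers and $O(\log K)$ latent variables approximate every distribution on a cube with $\mathcal W_p$ error $K^{-\min\{1/p,\,2/(d-2)\}}$. No fixed depth gives a better exponent (Theorem 4.1). In the upper bound, $d$ can be replaced by the intrinsic dimension of the target.

**(Related works)** Approximation of distributions in terms of network size is studied in [6, 16, 17, 25]. The papers [16, 17] use bounded weights, and [6] studies trade-offs between size and noise. For Lipschitz functions, [14, 25] prove the lower bound $K^{-2/(d-2)}$, while the upper bounds in [14, 15, 26] have smaller exponents. We show that, for distributions in $\mathcal W_1$ with $d\ge4$, the exponent $2/(d-2)$ is exact. We use the Fourier expansion of Boolean functions, as in circuit complexity [8], and dyadic couplings, as in [23].

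**(2) Minimax rates and an adaptive GAN.** For distributions produced by generators of norm $K$, we determine the minimax rate jointly in $n$ and $K$ under every Hölder metric (Theorem 5.1). In $\mathcal W_1$, it is
$$
\min\Big\{K^{\frac{d-2}{2d-2}}\,n^{-\frac{d}{4d-4}},\ n^{-1/d}\Big\}.
$$
Thus one can improve on the rate of the empirical distribution until $K$ reaches $n^{1/2-1/d}$, and no further.

**(Related works)** Rates for targets with a Hölder generator are given by Schreuder, Brunel and Dalalyan [19], Chae [9], and Stéphanovitch, Aamari and Levrard [22]. Their exponents depend on the ratio of smoothness to latent or compositional dimension, so they degenerate for ReLU generators with many inputs. The guarantees of [5] require invertible generators, and [24] obtains dimension-free exponents under a kernel assumption on the log-density. Our discriminators consist of critics that separate pairs of candidate distributions. This idea goes back to Yatracos [27] and was used for GANs in [9, 22]. The paper [22] also treats several metrics simultaneously. We add a covering bound that is uniform in width and latent dimension, a combination of critics across scales and norms, and the matching lower bound.

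**(3) High dimension and the choice of norm.** When $d\ge\log_2(2n)$, the minimax rate in $\mathcal W_1$ is $(dK^2/n)^{1/4}\land1$ (Theorem 6.1). One might expect the factor $d$ to disappear when the transport cost is averaged over coordinates, as it does in regression. We prove that it does not. For constant accuracy, the sample size is governed by the Euclidean Lipschitz constant $\Lambda\le\sqrt d$ of the generator: about $\Lambda^2$ samples suffice, and $\Lambda^{2-\delta}$ are necessary (Theorem 6.2).

**(Related works)** The paper [4] shows that the empirical distribution needs exponentially many samples in Wasserstein distance. The lower bounds in [10, 11] concern statistical query algorithms or rely on cryptographic assumptions. Ours is unconditional and applies to all estimators. Its proof combines secret sharing [20], used as in [18], with probabilistically checkable proofs of proximity [7]. The resulting generator resembles the randomized encodings of [3], with the additional property that it tolerates changes to a constant fraction of its outputs.

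Section 2 contains the setup and an error decomposition. Section 3 bounds the complexity of the generator class. Sections 4, 5 and 6 prove the three groups of results, and Section 7 lists open problems.

### 1.2 Preliminaries and notations

All target and estimated distributions are on $\Omega=[-1,1]^d$. The source $\nu$ is uniform on $[-1,1]^k$, where the latent dimension $k$ is arbitrary. We write $\mu(f)=\int f\,d\mu$ and $[m]=\{1,\dots,m\}$. A function class $\mathcal B$ defines the integral probability metric
$$
d_{\mathcal B}(\mu,\gamma)=\sup_{f\in\mathcal B}\ \mu(f)-\gamma(f),
$$
and $\mathcal B$ is symmetric if $\mathcal B=-\mathcal B$. As in [25], Lipschitz constants and $\mathcal W_p$ refer to $\|\cdot\|_\infty$ unless stated otherwise.

Let $\alpha=r+\alpha_0$ with an integer $r\ge0$ and $\alpha_0\in(0,1]$. The class $\mathcal H^\alpha$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are $\alpha_0$-Hölder with constant one. On $\Omega$, we have $d_{\mathcal H^1}=\mathcal W_1$.

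The empirical distribution of $n$ independent samples from $\mu$ is $\widehat\mu_n$. The minimax risk of a model $\mathcal M$ under a metric $\rho$ is
$$
\mathfrak R_n(\mathcal M,\rho)=\inf_{\widehat\gamma}\sup_{\mu\in\mathcal M}\mathbb E\,\rho(\mu,\widehat\gamma),
$$
where $\widehat\gamma$ ranges over all estimators. The letters $C,c$ denote positive constants, whose dependence is specified in each statement.

## 2 Generative Adversarial Networks

### 2.1 Norm constrained generators

Let $\sigma(t)=t\lor0$. A network of depth $L$ is
$$
\phi_\theta=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_0,\qquad T_\ell(x)=A_\ell x+b_\ell .
$$
Let $\|\cdot\|$ denote the largest $\ell_1$ norm of a row of a matrix. Following [14, 25], put
$$
\kappa(\theta)=\|(A_L,b_L)\|\prod_{\ell<L}\max\{\|(A_\ell,b_\ell)\|,1\}.
$$
Let $\Theta_L$ contain all parameters of depth $L$, of any width and input dimension $k$, such that $\phi_\theta([-1,1]^k)\subseteq\Omega$. We write $\gamma_\theta=(\phi_\theta)_\#\nu$ and study the model
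$$
\mathcal M(L,K)=\{\gamma_\theta:\theta\in\Theta_L,\ \kappa(\theta)\le K\},\qquad L,K\ge1 .
$$
We say that a function has *cost at most $K$ at depth $L$* if it is realized by a network of depth $L$ with $\kappa(\theta)\le K$.

**Proposition 2.1.**

1. At a fixed depth, cost is subadditive and absolutely homogeneous. The function $w\cdot z+b$ has cost at most $\|w\|_1+|b|$ at depth zero, and at most $2\|w\|_1+|b|$ at any depth.
2. If $\phi$ has cost at most $K$ at depth $L$, then $\sigma(\phi)$ has cost at most $K$ at depth $L+1$. So does $\phi$, if $L\ge1$.
3. A vector-valued function has cost at most $K$ if and only if each coordinate does.
4. If a scalar function $\phi$ has cost at most $K$, then $|\phi|\le K$ on $[-1,1]^k$. Moreover, there are $a_l\ge0$ with $\sum_la_l\le K$ and $|\phi(z)-\phi(z')|\le\sum_la_l|z_l-z_l'|$.

*Proof.* Parts 1–3 follow from [25, Propositions 2.2 and 2.3] and the identities $t=\sigma(t)-\sigma(-t)$ and $\sigma(\phi)=K\sigma(\phi/K)$. Part 4 follows by induction over the layers, with $(a_l)=|A_L|\cdots|A_0|$ and entrywise absolute values. ∎

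For $w\ge0$, the projection of $y$ onto $[-w,w]$ is
$$
\chi_w(y)=\sigma(y+w)-\sigma(y-w)-w .
$$
If $y$ and $w$ have costs at most $K_1$ and $K_2$ at depth two, then $\chi_w(y)$ has cost at most $2K_1+3K_2$ at depth three.

### 2.2 Error decomposition

Given a model $\mathcal M$ and a discriminator class $\mathcal F$, a GAN estimator with optimization error $\epsilon_{opt}$ is an estimator $\widehat\gamma\in\mathcal M$ such that
$$
d_{\mathcal F}(\widehat\mu_n,\widehat\gamma)\le\inf_{\gamma\in\mathcal M}d_{\mathcal F}(\widehat\mu_n,\gamma)+\epsilon_{opt}. \tag{2.1}
$$
In [25, Lemma 2.4], the discriminator approximates the whole evaluation class. Following [9, 27], we only ask it to separate members of the model.

**Lemma 2.2.** Suppose that $\mathcal M$ has an $\epsilon$-net in $\mathcal W_1$ of size at most $e^H$, where $H\ge1$. Let $\mathcal B$ be a symmetric class of $\lambda$-Lipschitz functions. Then there are a symmetric class $\mathcal F^\circ\subseteq\mathcal B$ with $\log|\mathcal F^\circ|\le3H$ and a finite symmetric class $\mathcal F$ of ReLU networks such that $|d_{\mathcal F}-d_{\mathcal F^\circ}|\le2\lambda\epsilon$ for all pairs of distributions, and
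$$
d_{\mathcal B}(\gamma,\gamma')\le d_{\mathcal F}(\gamma,\gamma')+7\lambda\epsilon,\qquad\gamma,\gamma'\in\mathcal M. \tag{2.2}
$$
For every target $\mu$, the estimator (2.1) satisfies
$$
d_{\mathcal B}(\mu,\widehat\gamma)\le\epsilon_{opt}+3\inf_{\gamma\in\mathcal M}d_{\mathcal B}(\mu,\gamma)+11\lambda\epsilon+2d_{\mathcal F^\circ}(\mu,\widehat\mu_n). \tag{2.3}
$$

*Proof.* For each pair of net points, choose $f\in\mathcal B$ that attains their distance $d_{\mathcal B}$ to within $\lambda\epsilon$. By universal approximation, choose a ReLU network $\widetilde f$ within $\lambda\epsilon$ of $f$ uniformly on $\Omega$. Let $\mathcal F^\circ$ and $\mathcal F$ consist of the functions $\pm f$ and $\pm\widetilde f$ respectively.

Replacing $\gamma,\gamma'$ by their nearest net points changes each of $d_{\mathcal B}$ and $d_{\mathcal F^\circ}$ by at most $2\lambda\epsilon$. Hence $d_{\mathcal B}\le d_{\mathcal F^\circ}+5\lambda\epsilon$ on $\mathcal M$, which gives (2.2).

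For any $\gamma\in\mathcal M$, (2.1) and (2.2) yield
$$
d_{\mathcal B}(\mu,\widehat\gamma)\le d_{\mathcal B}(\mu,\gamma)+2d_{\mathcal F}(\widehat\mu_n,\gamma)+\epsilon_{opt}+7\lambda\epsilon .
$$
Now use $d_{\mathcal F}(\widehat\mu_n,\gamma)\le d_{\mathcal F^\circ}(\mu,\widehat\mu_n)+d_{\mathcal B}(\mu,\gamma)+2\lambda\epsilon$. ∎

If each $f\in\mathcal F^\circ$ is sub-Gaussian under $\mu$ with variance proxy $v$, the usual maximal inequality gives
$$
\mathbb E\,d_{\mathcal F^\circ}(\mu,\widehat\mu_n)\le\sqrt{6vH/n}. \tag{2.4}
$$
By Hoeffding's lemma, we can take $v=1$ for functions of oscillation at most two.

## 3 Sample Complexity of Generators

To apply Lemma 2.2, we need the covering number of the model. The following bound involves neither the width nor the latent dimension.

**Theorem 3.1.** There is an absolute constant $C$ such that, for $0<\epsilon\le1$, the model $\mathcal M(L,K)$ has an $\epsilon$-net in $\mathcal W_1$ of size at most $e^{H(K,\epsilon)}$, where
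$$
H(K,\epsilon)=C\,\frac{dLK^2}{\epsilon^2}\log^3\frac{2dLK}{\epsilon}.
$$

We use two known results. Here $\operatorname{fat}_t$ is the fat-shattering dimension with margin $t$.

**Lemma 3.2.**

1. ([12]; see [25, Lemma 3.4].) On any $m$ points of $[-1,1]^k$, the scalar functions of cost at most $K$ at depth $L$ have Rademacher complexity at most $2K\sqrt{(L+2+\log(k+1))/m}$.
2. ([1]; see [2, Chapter 12].) Let $\Phi$ be a class of $[-1,1]$-valued functions with $\operatorname{fat}_{\epsilon/8}(\Phi)\le V$, where $V\ge1$ and $\epsilon\le1$. If $P$ members of $\Phi$ are pairwise more than $\epsilon$ apart in the maximum norm on some $m$ points, then $\log P\le CV\log^2(2m/\epsilon)$.

*Proof of Theorem 3.1.* We construct a $4\epsilon$-net, which suffices after rescaling $\epsilon$.

**Step 1**: Reducing the latent dimension. Let $g$ be an admissible generator, and let $a_{il}$ be the numbers given by Proposition 2.1(4) for its coordinate $g_i$. Let $I$ be the set of indices $l$ such that $a_{il}>\epsilon^2/(dK)$ for some $i$. Then $|I|\le k_0:=\lceil d^2K^2/\epsilon^2\rceil$.

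Obtain $Z'$ from $Z\sim\nu$ by resampling the coordinates outside $I$. The Efron–Stein inequality, applied conditionally on $Z_I$, gives
$$
\mathbb E|g_i(Z)-g_i(Z')|^2\le\sum_{l\notin I}a_{il}^2\le\epsilon^2/d .
$$
Hence $\mathbb E\|g(Z)-g(Z')\|_\infty\le\epsilon$, and the same inequality holds for some fixed value of the resampled coordinates. Absorbing these values into the biases does not increase $\kappa$. After relabeling the inputs, we may therefore assume $k=k_0$, at a price of $\epsilon$ in $\mathcal W_1$.

**Step 2**: Covering one coordinate. Let $\Phi$ be the class of functions $[-1,1]^{k_0}\to[-1,1]$ of cost at most $K$ at depth $L$. Put $\ell=\log(2dLK/\epsilon)$. On a set shattered with margin $t$, the Rademacher complexity is at least $t$. Thus Lemma 3.2(1) gives
$$
\operatorname{fat}_{\epsilon/8}(\Phi)\le V:=CLK^2\epsilon^{-2}\ell .
$$

Suppose that $\phi_1,\dots,\phi_P\in\Phi$, with $P\ge2$, satisfy $\nu(|\phi_a-\phi_b|>\epsilon)>\epsilon/d$ for all $a\ne b$. Draw $m=\lceil2d\epsilon^{-1}\log P\rceil$ points from $\nu$. By a union bound, with positive probability every pair differs by more than $\epsilon$ at one of these points. Lemma 3.2(2) gives
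$$
\log P\le CV\big(\ell+\log(2+\log P)\big)^2 .
$$
Since $\log V\le C\ell$, it follows that $\log P\le CV\ell^2$.

**Step 3**: Covering the generator. Take a maximal family as in Step 2. For each $i$, it contains a function $\widetilde g_i$ with $\nu(|g_i-\widetilde g_i|>\epsilon)\le\epsilon/d$. Then
$$
\mathbb E\|g(Z)-\widetilde g(Z)\|_\infty\le\epsilon+2d\cdot\epsilon/d=3\epsilon,
$$
and there are at most $P^d$ choices of $\widetilde g$. ∎

## 4 Distribution Approximation by Norm Constrained Generators

The dyadic cubes of level $j$ partition $\Omega$ into $2^{jd}$ cubes of side $2^{1-j}$. The main result of this section is the following.

**Theorem 4.1.** Let $p\in[1,\infty)$ and $K\ge2$.

1. Suppose that, for every $j\ge0$, at most $A2^{jd^*}$ cubes of level $j$ have positive $\mu$-measure. Put $q=\max\{p,d^*/2-1\}$. Then
$$
\inf_{\gamma\in\mathcal M(3,K)}\mathcal W_p(\mu,\gamma)\le CK^{-1/q}\log^6K,
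$$
and $C\log K$ latent variables suffice. Here $C$ depends only on $A,d^*,p$.
2. For $d\ge3$ and every $L$, there is $c>0$ depending only on $d$ such that
$$
\sup_\mu\inf_{\gamma\in\mathcal M(L,K)}\mathcal W_p(\mu,\gamma)\ge c\max\Big\{K^{-1/p},\ \big(K^2L\log^3(2LK)\big)^{-\frac1{d-2}}\Big\}.
$$

Every $\mu$ satisfies the assumption with $A=1$ and $d^*=d$, so the two parts match up to logarithms.

The idea of the upper bound is to take only one random bit from each latent variable. A table with $N$ bounded entries can then be read at cost about $\sqrt N$.

### 4.1 Reading a table

For $z\in\mathbb R^m$, let $b(z)=(1_{\{z_l>0\}})_{l\in[m]}$. For $0<\eta\le1$, define
$$
\beta_\eta(t)=\sigma\big(\tfrac t{2\eta}+\tfrac12\big)-\sigma\big(\tfrac t{2\eta}-\tfrac12\big)\in[0,1].
$$
This function has cost at most $2/\eta$ at depth one, and it equals $1_{\{t>0\}}$ when $|t|\ge\eta$.

**Lemma 4.2.** For any $t:\{0,1\}^m\to\mathbb R$, there is a function $\phi$ of cost at most $13m^2\eta^{-1}(\sum_bt(b)^2)^{1/2}$ at depth two such that $\phi(z)=t(b(z))$ whenever $\min_l|z_l|\ge\eta$.

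*Proof.* Write $t(b)=\sum_{S\subseteq[m]}\widehat t(S)(-1)^{\sum_{l\in S}b_l}$. By the Cauchy–Schwarz inequality and Parseval's identity, $\sum_S|\widehat t(S)|\le(\sum_bt(b)^2)^{1/2}$. The function
$$
\omega(y)=1-2\sigma(y)+4\sum_{i=1}^{m-1}(-1)^{i-1}\sigma(y-i)
$$
equals $(-1)^y$ for $y=0,\dots,m$. Each function $\omega(\sum_{l\in S}\beta_\eta(z_l))$ has cost at most $1+4m\cdot3m/\eta$ at depth two. Sum these functions with coefficients $\widehat t(S)$. ∎

### 4.2 Proof of the upper bound

**Step 1**: Discretization. Fix $J\ge1$. Order the level $J$ cubes of positive measure so that those contained in any dyadic cube are consecutive. Divide $[0,1)$ into consecutive intervals whose lengths are the measures of these cubes. Let $Q(u)$ be the cube whose interval contains $u$.

Put $m=\lceil\log_2A+J(d^*+p)\rceil$. For $b\in\{0,1\}^m$, let $u(b)=\sum_lb_l2^{-l}$, and let $x_j(b)$ be the center of the level $j$ cube containing $Q(u(b))$. Rounding a uniform variable down to $m$ binary digits changes its cube with probability at most $A2^{Jd^*-m}\le2^{-Jp}$. Hence, for uniform $b$, the law of $x_J(b)$ is within $3\cdot2^{-J}$ of $\mu$ in $\mathcal W_p$. Moreover,
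$$
x_J=\sum_{j=1}^J(x_j-x_{j-1}),\qquad\|x_j-x_{j-1}\|_\infty=2^{-j}.
$$

**Step 2**: Realizing one level. Let $t$ be a coordinate of $x_j-x_{j-1}$. When the strings $b$ are listed by increasing $u(b)$, the sequence $t(b)$ has at most $A2^{jd^*}$ constant runs. Let $E_l$ denote averaging over the last $m-l$ bits, and write
$$
t=E_0t+\sum_{l=1}^mt_l,\qquad t_l=E_lt-E_{l-1}t .
$$
We regard $t_l$ as a table on $l$ bits. Its entry vanishes unless $t$ is nonconstant on the block determined by the first $l-1$ bits. So it has at most $2A2^{jd^*}$ nonzero entries, each of size at most $2^{1-j}$.

Apply Lemma 4.2 to each $t_l$ with $\eta_j=2^{(j-J)p}/m$. Add the results and the constant $E_0t$, and then apply $\chi_{2^{-j}}$. Doing this for every coordinate gives a network $g_j$ of depth three with $\|g_j\|_\infty\le2^{-j}$. It equals $(x_j-x_{j-1})(b(z))$ whenever $\min_l|z_l|\ge\eta_j$, and its cost is at most
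$$
Cm^4\,2^{(J-j)p+j(d^*/2-1)}\le Cm^42^{Jq}.
$$

**Step 3**: Summing the levels. The network $g=\sum_jg_j$ takes values in $\Omega$ and has cost at most $C_1J^52^{Jq}$. Since $\nu(|z_l|<\eta)\le\eta$, Minkowski's inequality gives
$$
\big(\mathbb E\|g(Z)-x_J(b(Z))\|_\infty^p\big)^{1/p}\le\sum_{j=1}^J2^{1-j}(m\eta_j)^{1/p}=2J2^{-J}.
$$
Choose the largest $J$ with $C_1J^52^{Jq}\le K$. Then the total error $(2J+3)2^{-J}$ is at most $CK^{-1/q}\log^6K$. If there is no such $J$, then $K$ is bounded and the claim is trivial. ∎

### 4.3 Proof of the lower bound

First let $\mu=\frac12(\delta_{e_1}+\delta_{-e_1})$. Let $\phi$ be the first coordinate of a generator of $\gamma\in\mathcal M(L,K)$, and put $f=\chi_{1/2}(\phi)$. By Proposition 2.1(4), $|\partial_lf|\le a_l1_{\{|\phi|<1/2\}}$ almost everywhere. For independent $Z,Z'\sim\nu$, changing one coordinate at a time gives
$$
\mathbb E|f(Z)-f(Z')|\le2\sum_l\mathbb E|\partial_lf(Z)|\le2K\,\nu(|\phi|<1/2).
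$$
If $\mathcal W_p(\mu,\gamma)\le1/8$, the left side is at least $1/2-2/8$. In that case, a mass of at least $1/(8K)$ lies at distance more than $1/2$ from the support of $\mu$. In either case, $\mathcal W_p(\mu,\gamma)\ge K^{-1/p}/16$.

For the second term, it suffices to take $p=1$. Let $\mathcal E$ be the worst-case error. We know that $\mathcal E\ge1/(16K)$, and we may assume $\mathcal E<2^{-6}$. Choose $j\ge2$ with $2^{-j-5}\le\mathcal E<2^{-j-4}$, so that $2^j\le K$.

Group the centers of the level $j$ cubes into pairs, and consider the uniform distributions on sets containing one point from each pair. By the Varshamov–Gilbert bound, there are $\exp(c2^{jd})$ such distributions with pairwise total variation distance at least $1/8$. Their pairwise $\mathcal W_1$ distances are at least $2^{-j-2}$.

Each of them is at distance less than $2^{-j-3}$ from a point of a $2^{-j-4}$-net of $\mathcal M(L,K)$, and these net points are distinct. Theorem 3.1 gives $2^{j(d-2)}\le CK^2L\log^3(2LK)$, which proves the claim. ∎

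**Remark 4.3.** The upper bound uses only that the latent variables are independent and symmetric, with $\mathbb P(|Z_l|<\eta)\le\eta$. Hence it also holds for the standard Gaussian source.

The scalar source used in [25] does not suffice under the norm constraint. If $k=1$, the image of $[-1,1]$ is covered by $K/\epsilon+1$ balls of radius $\epsilon$. The error for the uniform target is therefore at least $cK^{-1/(d-1)}$ at every depth.

## 5 Error Analysis of GANs

### 5.1 Convergence rates

Let $d\ge3$. For $1\le K\le n^{1/2-1/d}$, define
$$
r_\alpha(n,K)=
\begin{cases}
(K^2/n)^{\alpha/2}, & 0<\alpha\le1/2,\\[2pt]
K^{\frac{d-2\alpha}{2d-2}}\,n^{-\frac{d+2\alpha-2}{4d-4}}, & 1/2\le\alpha\le d/2,\\[2pt]
n^{-1/2}, & \alpha\ge d/2 .
\end{cases}
$$
For larger $K$, put $r_\alpha(n,K)=n^{-\alpha/d}\lor n^{-1/2}$.

We consider the regularized GAN
$$
\min_{\theta\in\Theta_L}\ d_{\mathcal F}(\widehat\mu_n,\gamma_\theta)+\log_2(\kappa(\theta)\lor1). \tag{5.1}
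$$
Let $\widehat\gamma=\gamma_{\widehat\theta}$ be any estimator whose objective value is within $1$ of the infimum.

**Theorem 5.1.** Let $d\ge3$, $L\ge3$ and $n\ge2$. There is a finite class $\mathcal F$ of ReLU networks, depending only on $d,L,n$, such that, for all $\alpha>0$ and $1\le K\le n$,
$$
\frac{c\,r_\alpha(n,K)}{(\log n)^{3\alpha}}\le\mathfrak R_n(\mathcal M(L,K),d_{\mathcal H^\alpha})\le\sup_{\mu\in\mathcal M(L,K)}\mathbb E\,d_{\mathcal H^\alpha}(\mu,\widehat\gamma)\le C\,r_\alpha(n,K)(\log n)^{7/2}.
$$
The constants depend only on $d,L,\alpha$.

The rate comes from the error at spatial scale $2^{-j}$, which will turn out to be
$$
\tau_j(K)=\min\big\{2^{jd/2}n^{-1/2},\ (2^jK)^{1/2}n^{-1/4},\ 1\big\}\ \ge\ n^{-1/2}.
$$
The first entry reflects the number of cubes at that scale, and the second reflects the norm constraint.

As a function of $x=2^j\ge1$, the product $2^{-j\alpha}\tau_j(K)$ is piecewise a power. If $K\le n^{1/2-1/d}$, its breakpoints are $(K\sqrt n)^{1/(d-1)}$ and $\sqrt n/K$, and its successive exponents are $d/2-\alpha$, $1/2-\alpha$ and $-\alpha$. Otherwise its only breakpoint is $n^{1/d}$. Evaluating at $x=1$ and at the breakpoints shows that, with $J=\lceil\log_2n\rceil$,
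$$
\max_{0\le j\le J}2^{-j\alpha}\tau_j(K)\asymp r_\alpha(n,K). \tag{5.2}
$$

*Proof of the upper bound.*

**Step 1**: Separating the scales. Let $\mathcal B_j$ be the real trigonometric polynomials of period $4$ and degree at most $2^j$ in each variable that are bounded by one. By Bernstein's inequality, they are $2d2^j$-Lipschitz.

After multiplication by a smooth cutoff, any $h\in\mathcal H^\alpha$ extends periodically from $\Omega$. Jackson's theorem gives approximants of degree $2^j$ with uniform error $C2^{-j\alpha}$. Taking successive differences, we obtain
$$
d_{\mathcal H^\alpha}\le C\sum_{j=0}^J2^{-j\alpha}d_{\mathcal B_j}+C2^{-J\alpha}. \tag{5.3}
$$
The span of $\mathcal B_j$ has dimension at most $(3\cdot2^j)^d$. Expanding in an $L^2(\mu)$-orthonormal basis and using the Cauchy–Schwarz inequality gives
$$
\mathbb E\,d_{\mathcal B_j}(\mu,\widehat\mu_n)\le C2^{jd/2}n^{-1/2}.
$$

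**Step 2**: Constructing the discriminator. Let $0\le j\le J$ and $K'\in\{1,2,4,\dots,2^{J+2}\}$, and put $\tau=\tau_j(K')$. Apply Lemma 2.2 to $\mathcal M(L,K')$ and $\mathcal B_j$, with $\lambda=2d2^j$ and $\epsilon=\tau/\lambda$. Denote the resulting classes by $\mathcal F^\circ_{j,K'}$ and $\mathcal F_{j,K'}$. By Step 1, Theorem 3.1 and (2.4),
$$
\mathbb E\,d_{\mathcal F^\circ_{j,K'}}(\mu,\widehat\mu_n)\le C\min\Big\{\frac{2^{jd/2}}{\sqrt n},\ \frac{2^jK'\log^{3/2}n}{\tau\sqrt n},\ 1\Big\}\le C\tau\log^{3/2}n .
$$
For the last inequality, use the entry corresponding to the one that attains the minimum in the definition of $\tau$.

Since $\tau\ge n^{-1/2}$, McDiarmid's inequality and a union bound show that, with probability at least $1-1/n$,
$$
d_{\mathcal F_{j,K'}}(\mu,\widehat\mu_n)\le C_1\tau_j(K')\log^{3/2}n\quad\text{for all }j,K'. \tag{5.4}
$$
Here $C_1$ depends only on $d$ and $L$. Define
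$$
\mathcal F=\bigcup_{j,K'}\big(C_1\tau_j(K')\log^{3/2}n\big)^{-1}\mathcal F_{j,K'} .
$$

**Step 3**: Bounding the error. On the event (5.4), we have $d_{\mathcal F}(\mu,\widehat\mu_n)\le1$. Comparison with the generator of $\mu$ shows that the objective (5.1) at $\widehat\theta$ is at most $2+\log_2K$. Therefore
$$
\kappa(\widehat\theta)\le4K,\qquad d_{\mathcal F}(\mu,\widehat\gamma)\le3+\log_2K .
$$
Let $K'$ be the power of two in $[4K,8K)$. Both $\mu$ and $\widehat\gamma$ belong to $\mathcal M(L,K')$, so (2.2) gives
$$
d_{\mathcal B_j}(\mu,\widehat\gamma)\le C\tau_j(K)\log^{5/2}n,\qquad0\le j\le J .
$$
Insert this in (5.3), and use (5.2) and $\tau_J(K)=1$. The complementary event contributes at most $2/n$ to the expectation. ∎

### 5.2 Minimax lower bounds

We place $N$ clusters on a grid and let a table shift each of them slightly. The next lemma tracks the dependence on $d$, which we need in Section 6.

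**Lemma 5.2.** Let $h,m$ be positive integers with $m\le hd$, and put $N=2^m$. Suppose that $0<\tau\le1$ and $K\ge1$ satisfy
$$
n\tau^2\le N,\qquad2^{-h}\tau\sqrt{N/d}\le K .
$$
Then, with an absolute constant $c$,
$$
\mathfrak R_n(\mathcal M(3,K),\mathcal W_1)\ge c\,m^{-3}2^{-h}\tau,\qquad
\mathfrak R_n(\mathcal M(3,K),d_{\mathcal H^\alpha})\ge c_{d,\alpha}(m^{-3}2^{-h})^\alpha\tau .
$$

*Proof.* **Step 1**: The generators. Put $\delta=2^{-h}$ and $\eta=1/(4m)$. Choose distinct pairs $(i_l,t_l)\in[d]\times[h]$ for $l\in[m]$, and define
$$
x(b)=\sum_{l=1}^m(2b_l-1)2^{-t_l}e_{i_l},\qquad b\in[0,1]^m .
$$
Then $\|x(b)\|_\infty\le1-\delta$, and the points $x(b)$ with $b\in\{0,1\}^m$ are at least $2\delta$ apart.

Next, define the gate
$$
w(z)=\sigma\Big(1-\sum_{l=1}^m\sigma(2-|z_l|/\eta)\Big)\in[0,1].
$$
Since $\sigma(2-|t|)=\sigma(t+2)-2\sigma(t)+\sigma(t-2)$, the gate has cost at most $Cm^2$ at depth two. It vanishes if some $|z_l|\le\eta$. It equals one with probability at least $1/2$, and $w(Z)$ is independent of $b(Z)$.

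Fix a map $\iota:\{0,1\}^m\to[d]$ whose fibers have at most $\lceil N/d\rceil$ elements. Let $s=(s_b)$ be a table of signs. Let $\phi_{s,i}$ be the network given by Lemma 4.2 for the table $b\mapsto s_b1_{\{\iota(b)=i\}}$. Then, for every $z$,
$$
v_s(z):=\big(\chi_{w(z)}(\phi_{s,i}(z))\big)_{i\in[d]}=w(z)\,s_{b(z)}\,e_{\iota(b(z))}.
$$

Using $3d$ further latent variables, let each coordinate of $T\in[-1/4,1/4]^d$ be the sum of its own three variables divided by $12$. For a small absolute constant $c_0\le1/4$, put
$$
g_s=\lambda\big(x(\beta_\eta(z))+\delta T+c_0\delta\tau\,v_s(z)\big),
$$
where $\beta_\eta$ acts coordinatewise. The cost of $g_s$ at depth three is at most
$$
C\lambda m^3\big(1+\delta\tau\sqrt{N/d}\big)\le2C\lambda m^3K .
$$
With $\lambda=1/(2Cm^3)\le1$, the law $\mu_s$ of $g_s$ belongs to $\mathcal M(3,K)$.

**Step 2**: Neighboring tables are hard to distinguish. The density of a coordinate of $T$ is a compactly supported quadratic spline whose square root is Lipschitz. A shift by $a$ therefore has squared Hellinger distance at most $Ca^2$.

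Suppose that $s$ and $s'$ differ only at $b$. Conditionally on $z$, their output laws agree unless $b(z)=b$, which has probability $1/N$. In that case, they differ by a shift of one coordinate of $T$ by at most $2c_0\tau$. So the squared Hellinger distance between $\mu_s$ and $\mu_{s'}$ is at most $Cc_0^2\tau^2/N\le Cc_0^2/n$. For small $c_0$, the total variation distance between $\mu_s^{\otimes n}$ and $\mu_{s'}^{\otimes n}$ is at most $1/2$.

**Step 3**: Test functions. Let $\zeta$ equal one on $[-1/2,1/2]^d$ and vanish outside $(-3/4,3/4)^d$. For $b\in\{0,1\}^m$, define
$$
\psi_b(y)=u_{\iota(b)}\zeta(u),\qquad u=(y/\lambda-x(b))/\delta .
$$
These functions have disjoint supports. If $w(z)=0$, the output does not depend on $s$. If $w(z)>0$, then
$$
\psi_b(g_s)=1_{\{b(z)=b\}}\big(T_{\iota(b)}+c_0\tau w(z)s_b\big).
$$
Hence $\mu_s(\psi_b)=a_b+s_b\Delta$, where $a_b$ does not depend on $s$ and $\Delta=c_0\tau\,\mathbb E[w]/N\ge c_0\tau/(2N)$.

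Let $s$ be uniformly random and let $\widehat\gamma$ be any estimator. We follow Assouad's argument and pair the tables that differ only at $b$. By Step 2, $\mathbb E|\mu_s(\psi_b)-\widehat\gamma(\psi_b)|\ge\Delta/2$. Therefore
$$
\mathbb E\sum_b|\mu_s(\psi_b)-\widehat\gamma(\psi_b)|\ge c_0\tau/4 .
$$
If $\zeta(u)=1\land\sigma(3-4\|u\|_\infty)$, every signed sum $\frac{\lambda\delta}4\sum_b\pm\psi_b$ is $1$-Lipschitz. If $\zeta$ is smooth, every signed sum $c_{d,\alpha}(\lambda\delta)^\alpha\sum_b\pm\psi_b$ belongs to $\mathcal H^\alpha$. This proves both bounds. ∎

*Proof of the lower bound in Theorem 5.1.* Fix $0\le j\le J$. Take $\tau=\tau_j(K)$ and $h=j+1$, and let $N=2^m$ be the power of two in $(n\tau^2,2n\tau^2]$. Since $1\le n\tau^2\le2^{jd}\land n$, we have $1\le m\le hd$ and $m\le\log_2(2n)$. Also,
$$
2^{-h}\tau\sqrt N\le2^{-j}\tau^2\sqrt n\le K .
$$
Lemma 5.2 gives the lower bound $c\,2^{-j\alpha}\tau_j(K)(\log n)^{-3\alpha}$ for $\mathcal M(3,K)\subseteq\mathcal M(L,K)$. Maximize over $j$ and use (5.2). ∎

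**Remark 5.3.** The model $\mathcal M(1,1)$ contains the uniform distribution on $[-1/2,1/2]^d$, which is at $\mathcal W_1$ distance at least $cn^{-1/d}$ from every distribution with $n$ atoms. A generator that reproduces the sample therefore cannot attain the rate of Theorem 5.1 for fixed $K$.

## 6 Learning in High Dimension

The constants in Theorem 5.1 depend on $d$. In this section, $d$ may grow with $n$, and constants are absolute unless stated otherwise.

### 6.1 The Wasserstein distance

The upper bound below holds for every target, whether or not it belongs to the model.

**Theorem 6.1.** For all $d,L,n$ and $K\ge1$, there is a finite class of ReLU discriminators such that, for every $\mu$, the estimator (2.1) over $\mathcal M(L,K)$ satisfies
$$
\mathbb E\,\mathcal W_1(\mu,\widehat\gamma)\le\epsilon_{opt}+3\inf_{\gamma\in\mathcal M(L,K)}\mathcal W_1(\mu,\gamma)+C\Big(\frac{dLK^2}n\Big)^{1/4}\log^{3/2}(2n).
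$$
If $L\ge3$ and $d\ge\log_2(2n)$, then
$$
\mathfrak R_n(\mathcal M(L,K),\mathcal W_1)\ge\frac c{\log^3(2n)}\min\Big\{1,\Big(\frac{dK^2}n\Big)^{1/4}\Big\}.
$$

*Proof.* Put $\epsilon=(dLK^2/n)^{1/4}$. Since $\mathcal W_1\le2$, we may assume $\epsilon\le1$. Then $H(K,\epsilon)\le Cn\epsilon^2\log^3(2n)$. The upper bound follows from (2.3) and (2.4), applied to the $1$-Lipschitz functions.

For the lower bound, apply Lemma 5.2 with $h=1$, $\tau=1\land(dK^2/n)^{1/4}$, and $N$ the power of two in $(n\tau^2,2n\tau^2]$. Its assumptions hold because $1\le m\le\log_2(2n)\le d$ and $\frac12\tau\sqrt{N/d}\le\tau^2\sqrt{n/d}\le K$. ∎

### 6.2 Accuracy per coordinate

For data such as images, it is natural to use the weaker distance
$$
\overline{\mathcal W}(\mu,\gamma)=\inf_{X\sim\mu,\ Y\sim\gamma}\ \frac1d\,\mathbb E\|X-Y\|_1 .
$$
Suppose for comparison that the latent variables were observed along with the samples. Apply symmetrization, contraction and Lemma 3.2(1) to each coordinate. They show that any admissible generator that fits the observed pairs has expected error $O(K\sqrt{(L+\log k)/n})$ in $\overline{\mathcal W}$. The next theorem rules out such a bound when the latent variables are hidden.

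Let $\mathcal M(L,K,\Lambda)$ be the part of $\mathcal M(L,K)$ produced by generators that also satisfy $\|g(z)-g(z')\|_2\le\Lambda\|z-z'\|_2$ on the latent cube. This holds, for example, if the product of the spectral norms of the weight matrices is at most $\Lambda$. It always holds with $\Lambda=K\sqrt d$.

**Theorem 6.2.**

1. For all $d,L,n$ and $K,\Lambda\ge1$, there is a finite class of ReLU discriminators such that the estimator (2.1) over $\mathcal M(L,K)$ satisfies
$$
\sup_{\mu\in\mathcal M(L,K,\Lambda)}\mathbb E\,\overline{\mathcal W}(\mu,\widehat\gamma)\le\epsilon_{opt}+C\Big(\frac{\Lambda^2LK^2}n\Big)^{1/4}\log^{3/2}(2dn).
$$
2. For each $\delta\in(0,1)$, there is $c_\delta>0$ such that, if $1\le\Lambda\le\sqrt d$ and $1\le n\le c_\delta\Lambda^{2-\delta}$, then
$$
\mathfrak R_n(\mathcal M(1,1,\Lambda),\overline{\mathcal W})\ge c_\delta .
$$

With $\Lambda=\sqrt d$, part 2 says that generators with one hidden layer and norm one require nearly $d$ samples. The generators in its proof use at most $3d$ latent variables, so $O(\log d)$ samples would suffice if these were observed.

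*Proof of part 1.* By duality, $\overline{\mathcal W}=d_{\mathcal B}$, where $\mathcal B$ consists of the functions with $|f(x)-f(y)|\le\|x-y\|_1/d$. These functions are $1$-Lipschitz. If $g$ generates $\mu$, then $f\circ g$ has Euclidean Lipschitz constant at most $\Lambda/\sqrt d$.

The source $\nu$ is the image of a standard Gaussian under a Euclidean contraction. By Gaussian concentration, (2.4) holds with $v=\Lambda^2/d$, which cancels the factor $d$ in $H(K,\epsilon)$. Apply (2.3) with $\epsilon=(\Lambda^2LK^2/n)^{1/4}$, which we may assume is at most one. ∎

### 6.3 Proof of the lower bound

We store a table $s\in\mathbb F_2^{\{0,1\}^M}$ in the weights of the generator. Each sample has a random address $u\in\{0,1\}^M$, and it will reveal nothing about the entries far from $u$. On the other hand, changing the single entry $s_u$ will move the conditional law of that sample by a constant in $\overline{\mathcal W}$.

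For the second property, we use the following result of Ben-Sasson, Goldreich, Harsha, Sudan and Vadhan. It is their constant-query proof of proximity [7, Theorem 3.3], in the linear form described in [7, Section 8.4].

**Theorem 6.3 ([7]).** For any $\varrho,\xi>0$, there are $q,C,c>0$ with the following property. Let $V\subseteq\mathbb F_2^N$ be the kernel of a linear map computed by at most $S$ two-input parity gates, where $S\ge N$. Then there is a list of at most $CS^{1+\xi}$ homogeneous linear equations in $x\in\mathbb F_2^N$ and auxiliary variables $\pi$, each involving at most $q$ variables, such that:

- if $x\in V$, some $\pi$ satisfies all the equations;
- if $x$ has Hamming distance more than $\varrho N$ from $V$, every $\pi$ violates at least a fraction $c$ of them.

We combine this with polynomial secret sharing. Below, $|\cdot|$ denotes Hamming weight.

**Lemma 6.4.** For each $\xi>0$, there are $c_1\in(0,1)$ and $C_1$ such that the following holds for all integers $1\le\ell\le M$. There are $D\le C_12^{(1+2\xi)M}$, matrices $A_{j,b}\in\mathbb F_2^{D\times k}$ with exactly three ones in each row, and linear maps $B_{j,b}:\mathbb F_2^{\{0,1\}^M}\to\mathbb F_2^D$, indexed by $j\in[M]$ and $b\in\{0,1\}$, such that for every table $s$ and address $u$:

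(a) If $s_v=0$ whenever $|v-u|<\ell$, there is $y\in\mathbb F_2^k$ with $A_{j,u_j}y=B_{j,u_j}s$ for all $j$.

(b) If $s_u=1$, then for every $y$, at least $\ell$ indices $j$ satisfy $|A_{j,u_j}y+B_{j,u_j}s|\ge c_1D$.

*Proof.* Take a field $\mathbb F$ of characteristic two with $M<|\mathbb F|\le2M$, and distinct nonzero elements $\omega_1,\dots,\omega_M$. Consider the $\mathbb F_2$-vector space of tuples $P=(P_v)_{v\in\{0,1\}^M}$ of polynomials over $\mathbb F$ of degree at most $M-\ell$. We regard $s$ and $P(0)$ as tuples of constant polynomials.

Let $E$ be a systematic binary linear code for this space, with relative distance at least an absolute constant $\Delta>0$ and a parity circuit of linear size for encoding. Such codes exist by [21]. Put
$$
V_{j,b}=\big\{(E(P),E(P(0))):\ P_v(\omega_j)=0\text{ for all }v\text{ with }v_j=b\big\}.
$$
Membership can be checked by reading $P$ from the systematic part, encoding again, and evaluating the polynomials. This takes $2^M\operatorname{poly}(M)$ parity gates.

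Apply Theorem 6.3 to each $V_{j,b}$ with $\varrho=\Delta/5$. Substitute the input $(x,E(s))$, where the unknown $x$ is common to all $2M$ systems and each system has its own auxiliary variables. Move the terms from $E(s)$ to the right side.

We now normalize the systems. By inserting a variable twice if necessary, we can write each equation as $y_1+\dots+y_r=e$ with $2\le r\le q+2$. Replace it by
$$
y_i+\pi_i+\pi_{i+1}=e\,1_{\{i=1\}},\qquad i\in\mathbb Z/r\mathbb Z,
$$
with new variables $\pi_i$. These equations can be satisfied exactly when the original one holds, and each has three distinct variables. Then repeat each list cyclically until all have the length $D$ of the longest. The two operations reduce the guaranteed fraction of violated equations by a factor of at most $2(q+2)$. This defines $A_{j,b}$, $B_{j,b}$ and $c_1$.

For (a), let
$$
P_v(t)=s_v\prod_{j:\,v_j=u_j}(1-t/\omega_j).
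$$
If $s_v\ne0$, then $|v-u|\ge\ell$, so the degree is at most $M-\ell$. With $x=E(P)$, we have $(x,E(s))\in V_{j,u_j}$ for every $j$. The auxiliary variables can be chosen separately for each $j$.

For (b), suppose that $M-\ell+1$ of the systems $(j,u_j)$ have fewer than $c_1D$ violations. For each of them, $(x,E(s))$ is within relative distance $\Delta/5$ of some $(E(P),E(P(0)))\in V_{j,u_j}$. Each half is then within relative distance $2\Delta/5<\Delta/2$. By unique decoding, $P$ is the same for all these $j$, and $P(0)=s$. The polynomial $P_u$ has $M-\ell+1$ roots, so it vanishes. Hence $s_u=0$. ∎

The next lemma implements a parity of three signs, together with a switch, in one hidden layer.

**Lemma 6.5.** For $0<\eta<1$, there is a network $\Gamma(t,z_1,z_2,z_3)$ of depth one with the following properties on $[-1,1]^4$. It is odd in each $z_i$, it vanishes for $t\le0$, and $|\Gamma-z_1z_2z_3|\le\eta^3/2$ for $t\ge\eta$.

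*Proof.* Let $\varphi$ be a continuous piecewise linear function with finitely many pieces that vanishes on $(-\infty,0]$ and is within $\eta^3/16$ of $x^3/48$ on $[0,6/\eta]$. Define
$$
\Gamma(t,z)=\sum_{\varepsilon\in\{\pm1\}^3}\varepsilon_1\varepsilon_2\varepsilon_3\,\varphi(6t/\eta-3+\varepsilon\cdot z).
$$
Replacing $\varepsilon_i$ by $-\varepsilon_i$ shows that $\Gamma$ is odd in $z_i$. For $t\le0$, all arguments of $\varphi$ are nonpositive. For $t\ge\eta$, they lie in $[0,6/\eta]$, and we use the identity $\sum_\varepsilon\varepsilon_1\varepsilon_2\varepsilon_3(a+\varepsilon\cdot z)^3=48z_1z_2z_3$. ∎

*Proof of Theorem 6.2(2).* Let $h_2$ be the binary entropy function. Choose $\rho\in(0,1/2)$ and $\xi>0$ such that
$$
\frac{1-h_2(\rho)}{1+3\xi}\ge1-\frac\delta2 .
$$
Apply Lemma 6.4 with $\ell=\lceil\rho M\rceil$, where $M$ is chosen in Step 4. Apply Lemma 6.5 with $\eta=c_1\rho/112$. Fix $\lambda\in(0,1/2]$, depending only on $\delta$, such that $\lambda\Gamma$ has cost at most one at depth one.

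**Step 1**: The generator. The latent variables are $U\in[-1,1]^M$ and $Z\in[-1,1]^k$, and the address is $u=b(U)$. For each $j$, the generator $g_s$ outputs $D$ copies of $\lambda U_j$. For each $j\in[M]$, $b\in\{0,1\}$ and $e\in[D]$, it also outputs
$$
X_{j,b,e}=\lambda(-1)^{(B_{j,b}s)_e}\,\Gamma\big((2b-1)U_j,Z_{i_1},Z_{i_2},Z_{i_3}\big),
$$
where $i_1,i_2,i_3$ are the positions of the ones in row $e$ of $A_{j,b}$. This network has depth one, cost at most one, and $d_0=3MD$ outputs. Let $\mu_s$ be its law.

The outputs with $b\ne u_j$ vanish. Suppose that $s$ and $s'$ agree on the ball $\{v:|v-u|<\ell\}$. Apply Lemma 6.4(a) to $s+s'$ to obtain $y$. Since $\Gamma$ is odd in each $z_i$, replacing every $Z_i$ by $(-1)^{y_i}Z_i$ turns $g_s(U,Z)$ into $g_{s'}(U,Z)$. Thus the two outputs have the same conditional law given $U$.

**Step 2**: Different tables give distant distributions. Let $\operatorname{dist}(s,s')$ be the fraction of entries in which the tables differ. We claim that, in dimension $d_0$,
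$$
\overline{\mathcal W}(\mu_s,\mu_{s'})\ge\frac{\lambda\eta^3}3\big(c_1\rho\operatorname{dist}(s,s')-14\eta\big). \tag{6.1}
$$
Any coupling of the two laws can be written as $X=g_s(U,Z)$ and $X'=g_{s'}(U',Z')$, for some coupling of the latent vectors. Put $u=b(U)$, $y_i=1_{\{Z_i<0\}}$ and $y_i'=1_{\{Z_i'<0\}}$.

Call $(j,e)$ *violated* if
$$
\big(A_{j,u_j}(y+y')+B_{j,u_j}(s+s')\big)_e=1 .
$$
Since $u$ is uniform, Lemma 6.4(b) shows that the expected number of violated pairs is at least $c_1\rho MD\operatorname{dist}(s,s')$.

Call $(j,e)$ *regular* if $|U_j|\ge2\eta$, and if $|Z_i|,|Z_i'|\ge\eta$ for every $i$ occurring in row $e$ of $A_{j,0}$ or $A_{j,1}$. By a union bound, a pair fails to be regular with probability at most $14\eta$.

Suppose that $(j,e)$ is both violated and regular. If $|U_j-U_j'|\ge\eta$, then the $e$-th copies of $\lambda U_j$ and $\lambda U_j'$ differ by at least $\lambda\eta$. Otherwise, $(2u_j-1)U_j'\ge\eta$. Lemma 6.5 then shows that $X_{j,u_j,e}$ and $X'_{j,u_j,e}$ have opposite signs and magnitudes at least $\lambda\eta^3/2$.

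In both cases, the pair contributes at least $\lambda\eta^3$ to $\|X-X'\|_1$. Different pairs contribute through different coordinates. Taking expectations and dividing by $3MD$ proves (6.1).

**Step 3**: The sample leaves half of the table undetermined. Suppose that
$$
n\le2^{(1-h_2(\rho))M-1}. \tag{6.2}
$$
Draw $s$ uniformly, and then draw $n$ samples from $\mu_s$. Let $\mathcal U$ be the union of the balls $\{v:|v-u|<\ell\}$ around their addresses. Each ball has at most $2^{h_2(\rho)M}$ points, so $\mathcal U$ contains at most half of all addresses.

Let $s'$ agree with $s$ on $\mathcal U$ and have fresh uniform entries elsewhere. Then $\mathbb E\operatorname{dist}(s,s')\ge1/4$.

Condition on the $n$ latent vectors $U$. The pair $(s,s')$ is exchangeable, and by Step 1 both tables give the same law of the data. Hence $s$ and $s'$ have the same joint law with the data. For any estimator $\widehat\gamma$, possibly randomized, the triangle inequality and (6.1) give
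$$
2\,\mathbb E\,\overline{\mathcal W}(\mu_s,\widehat\gamma)\ge\mathbb E\,\overline{\mathcal W}(\mu_s,\mu_{s'})\ge\frac{\lambda\eta^3c_1\rho}{24}. \tag{6.3}
$$

**Step 4**: Choosing the size. We have $d_0\le C_22^{(1+3\xi)M}$, where $C_2$ depends only on $\delta$. Take the largest $M\ge1$ for which the right side is at most $\Lambda^2$. For small $c_\delta$, the assumption $1\le n\le c_\delta\Lambda^{2-\delta}$ guarantees that such an $M$ exists and that (6.2) holds.

Place $\lfloor d/d_0\rfloor$ copies of the construction in parallel, with separate latent variables and independent uniform tables. Set the remaining outputs to zero. The resulting generator has depth one, cost at most one, and Euclidean Lipschitz constant at most $\sqrt{d_0}\le\Lambda$.

The copies occupy at least half of the coordinates, and the $\ell_1$ transport cost is at least the sum of the transport costs between the marginals on the copies. For each copy, the data from the other copies act as independent randomization, so (6.3) applies. The risk is therefore at least $\lambda\eta^3c_1\rho/96$. ∎

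## 7 Conclusions and Future Work

A norm constraint on the generator determines both its approximation power and its statistical complexity, whatever its width and latent dimension. The minimax exponent in $\mathcal W_1$ stays above $1/4$ in every dimension, and a GAN with a weight penalty attains it. In contrast with regression, the row norm constraint alone does not give a sample size that is logarithmic in the dimension. Adding a spectral constraint gives a polylogarithmic one. Several questions remain open.

- **(Discriminators)** Our discriminator classes are finite but very large, and we use exact expectations under the source. It would be useful to know when a simple architecture attains the same rates. The results of [11] suggest a cryptographic obstacle in general.
- **(Accuracy per coordinate)** The bounds in Theorem 6.2 nearly match for constant accuracy. We have not determined the joint dependence on $\Lambda$ and on an accuracy that tends to zero.
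- **(Depth and logarithms)** The constructions in Theorem 4.1 and Lemma 5.2 use three hidden layers. We do not know whether fewer layers give the same exponents, or what the exact logarithmic factors are.
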